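# Sharp Replay Limits for Verified Workflow Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Verified reorderings of tool calls can reduce policy-gradient variance, but verification costs environment replays. Pairwise Workflow Policy Optimization (PWPO) verifies one adjacent swap and leaves larger sets of alternatives open. We ask what any estimator can achieve with $q$ replayed calls while keeping PWPO's guarantee: no bias, and covariance at most that of REINFORCE, in every deterministic environment with real rewards. Consider one rollout of $m$ independent writes, with a fixed baseline, a uniform tabular policy, and unlimited policy evaluations. At unit advantage, the least total variance is exactly $1/N-1/m!$, where $N$ is the largest number of full paths supported by $m+q$ edges of the Boolean lattice. As $L=\ln(1+q/m)\to\infty$ with $m\ge L^{5/3}$, we prove
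$$N^{1/m}=cL-L^{1/3+o(1)},$$
where $c\approx0.8427$ is given by an explicit integral. The same formula holds for the extremal problem of Johnson, Leader, and Russell on families of at most $me^L$ sets.

## 1 Introduction

An agent that calls tools can often complete the same work in many orders. Policy gradients assign these orders different updates, so the choice of order adds noise to learning. An environment with restorable snapshots lets the learner test other orders and average over those that prove equivalent.

PWPO (Anonymous, 2026) does this for one adjacent swap per rollout. Its Proposition 1 shows that the resulting estimator is unbiased and never increases covariance. Its authors note that tool interaction can be the limiting resource, and they leave open the extension to larger verified sets.

Replays can be shared between orders. Checking ten disjoint swaps takes twenty calls and verifies 1,024 orders. An estimator might also use its replays for something other than verification. We ask how much noise a given replay budget can remove when both possibilities are allowed.

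This paper makes three contributions.

- **PWPO's guarantee forces verification.** On independent writes with a tabular policy, every estimator with that guarantee puts total weight one on the orders it has verified. At the uniform policy, this reduces optimal variance exactly to a path-counting problem (Section 4.3).
- **We find the leading constant and the second-order exponent of the count.** For large $L$ and $m\ge L^{5/3}$, the best replay pattern verifies $(cL-L^{1/3+o(1)})^m$ orders (Section 4.4).
- **We identify where improvement is impossible.** In the same uniform setting, PWPO minimizes total variance at its own replay budget. In the worst parameter direction, no estimator with its guarantee beats the variance ratio of fresh rollouts by more than $3/m^2$ (Section 5).

## 2 Related Work

**Marginalized policy gradients.** Averaging scores over equivalent actions reduces variance (Fujita & Maeda, 2018; Eisenach et al., 2019). PWPO applies this principle to labelled pairs of transcripts, and our optimal estimator extends its labelling argument. Our converse uses environments in which the reference estimator has zero variance, a device familiar from survey sampling (Godambe, 1955).

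**Set systems with many chains.** Johnson et al. (2015) asked how many full chains a family of a given size can contain, and conjectured that towers of cubes are optimal. Related constructions appear in Koivisto & Parviainen (2010). Ameli et al. (2026) and Dallant & Kozma (2026) refuted the conjecture.

The closest work is Andoni et al. (2026), who characterize the optimal chain density at size $2^{\sigma m}$ by an entropy optimization. They obtain numerical bounds and a closed-form lower bound whose slope at $\sigma=0$ is about $1.574$. Our upper bound starts from their continuous-time embedding and chain-rule argument (their Lemma 3.1). We find the exact slope, about $1.588$, and treat sizes down to a large constant times $m$. We also prove a cube-root correction, which disappears in their limit of fixed $\sigma$.

**Confinement and balancing.** The correction arises because a fluctuating sum must stay below a barrier. Cube-root scales of this kind are known for constrained Brownian motion (Ferrari & Spohn, 2005). Our upper bound uses a martingale inequality of Burkholder (1973). Our construction adapts the self-balancing walk of Alweiss et al. (2021) and bounds its entropy cost.

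## 3 Preliminary Study

**How many orders can a few replays verify?** Suppose each of $m$ calls writes a separate record, so the state is the set of completed calls. Executing a call traverses an edge $S\to S\cup\{i\}$ of the Boolean lattice. An order is a *full path* from $\varnothing$ to $[m]$. For a subgraph $H$, let $\mathcal V(H)$ be its set of full paths. One rollout and $q$ replays traverse at most $m+q$ edges, so we define
$$N(m,q)=\max\{|\mathcal V(H)|: H\text{ has at most }m+q\text{ edges}\}.$$

**Disjoint swaps are optimal at small budgets.** We have
$$N(m,q)\le2^{q/2},\qquad\text{with equality for even }q\le m.\tag{1}$$
To prove this, delete all edges and vertices on no full path, leaving $v$ vertices and $k\le m+q$ edges. Fix one full path. Every full path is determined by which of the other $v-m-1$ vertices it visits (Johnson et al., 2015). It is also determined by its symmetric difference with the fixed path, which lies in a binary cycle space of dimension $k-v+1$. Multiplying the two bounds gives $|\mathcal V(H)|^2\le2^{k-m}\le 2^q$. Disjoint adjacent swaps attain equality.

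Once $q>m$, there is no room for more disjoint swaps. Section 4.4 treats large budgets.

## 4 Method

**Overview.** We first define the competing estimators and show how any lattice subgraph gives one. We then prove that the best subgraph is optimal among all these estimators, and count its paths.

### 4.1 Safe estimators

**Workflow and policy.** A transcript is an order $u$ of $m\ge2$ distinct calls, each returning a fixed acknowledgement. An environment has deterministic transitions and a real reward $R$ determined by the terminal state. Fix a baseline $\beta$ and write $A=R-\beta$.

The policy is a tabular softmax $p(u)\propto e^{\theta_u}$, with score $\psi(u)=\mathbf1_u-p$. Scores under any other smooth parametrization are a linear image of these. A rule that chooses score weights from probabilities and replays alone, as PWPO does, can therefore be studied in tabular form.

**Replays.** An estimator knows $p$ and receives one rollout $\tau\sim p$ with all its snapshots. A *replay* restores a stored snapshot, executes one remaining call, and stores the result. The estimator may make $q$ adaptive replays, inspect the states it reaches, and see the rewards of those that are terminal. Randomness, computation, and policy evaluation are free.

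Its output $G$ is **safe** if, in every environment,
$$\mathbb EG=\mathbb E[A(\tau)\psi(\tau)],\qquad \operatorname{Cov}(G)\preceq\operatorname{Cov}(A(\tau)\psi(\tau)).\tag{2}$$
PWPO is safe with $q=2$. It also re-executes the recorded pair as a consistency check, which reveals nothing in this model and is not charged.

**The test environment.** We measure variance in the independent-write environment $\mathcal E_0$ of Section 3, with $A\equiv1$. There the true gradient is zero, and all REINFORCE variance is order noise.

### 4.2 Aggregating over a replay template

Fix a graph $H$ with at most $m+q$ edges, each on a full path. Draw one full path uniformly, and let $g$ be the relabelling of calls that maps it to $\tau$. Call $g$ *consistent* if, for each vertex of $gH$, all paths to it from $\varnothing$ within $gH$ produce the same environment state.

Executing the edges outside $\tau$ level by level, and comparing states at each vertex, decides consistency with at most $q$ replays. The *template estimator* is
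$$G_H=\begin{cases}A(\tau)\,\nabla_\theta\ln\sum_{u\in\mathcal V(gH)}p(u),&g\text{ consistent},\\ A(\tau)\psi(\tau),&\text{otherwise}.\end{cases}\tag{3}$$

### 4.3 Safety and optimal variance

**Proposition 1 (Safety forces verification).** *Run a safe estimator in $\mathcal E_0$, and let $H$ be the graph of edges it executes, including the rollout. Almost surely, $G=\sum_ua(u)\psi(u)$ for real weights satisfying*
$$\sum_ua(u)=\sum_{u\in\mathcal V(H)}a(u)=1.$$

**Theorem 1 (Exact optimal variance).** *In $\mathcal E_0$, every safe estimator with $q$ replays satisfies*
$$\operatorname{tr}\operatorname{Cov}(G)\ge\frac1{N(m,q)}-\|p\|_2^2.$$
*Every template estimator is safe for every $p$. For uniform $p$, an optimal template attains the bound, which is then $1/N(m,q)-1/m!$.*

*Proof sketch.* A run cannot distinguish $\mathcal E_0$ from environments that differ only on unexecuted transitions. Many of these make REINFORCE exact in some direction. A safe estimator must then be exact in that direction too, which constrains its weights. Appendix A.1 gives the proofs. □

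### 4.4 Budget-constrained verification

Let $h(u)=-u\ln u-(1-u)\ln(1-u)$, and set
$$c=\exp\Big(-1-\int_0^1\ln h(u)\,du\Big)\approx0.8427.$$
Decimal values are numerical evaluations and play no role in the proofs.

**Theorem 2 (Number of verifiable orders).** *There are absolute constants $c_1,c_2,L_0>0$ with the following property. If $L=\ln(1+q/m)\ge L_0$, then*
$$N(m,q)^{1/m}\le cL-c_1L^{1/3}.\tag{4}$$
*If also $m\ge L^{5/3}$, then*
$$N(m,q)^{1/m}\ge cL-c_2L^{1/3}(\ln L)^4.\tag{5}$$
*For real $L\ge L_0$, both statements also hold for the largest number of full chains in a family of at most $me^L$ subsets of $[m]$.*

*Proof sketch.* Give each call a continuous execution time. For a given state entropy, the order entropy is largest when each time has a distribution function with $F'\propto h(F)$. This gives $cL$.

The budget limits the number of possible states, so the surprisal of the current state can rarely exceed roughly $L$. That surprisal fluctuates like a random walk. Lowering its mean by $\delta$ costs $\delta/L$ entropy per call, and confining it to a band of width $\delta$ costs about $\delta^{-2}$. These costs balance at $\delta=L^{1/3}$. Appendices A.2–A.5 give the complete proof. □

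## 5 Consequences

We examine three questions. All variance statements here concern $\mathcal E_0$ and the uniform policy.

### 5.1 RQ1: How far can PWPO's total variance be reduced?

PWPO has total variance $1/2-1/m!$, which is optimal at $q=2$ by (1) and Theorem 1. For even $q\le m$, the optimum is $2^{-q/2}-1/m!$. Zero variance requires every lattice edge, and hence $q\ge m2^{m-1}-m$.

**Takeaway 1.** At first, every two replays roughly halve the variance. At large budgets, in the range of Theorem 2, doubling $N^{1/m}$ requires roughly squaring the replays per call.

### 5.2 RQ2: How much does the replay pattern matter?

The natural extension of PWPO verifies all orders within consecutive blocks of $b$ calls. It uses $2^{b-1}$ edges per call and gives $(b!)^{1/b}\sim L/(e\ln2)$. Theorem 2 improves this by the factor
$$\kappa=ec\ln2\approx1.588.$$
The same constant describes the sparse end of the curve studied by Andoni et al. (2026).

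**Corollary 1 (Exact slope of chain density).** *If $\mathcal F\subseteq2^{[m]}$ has $N\ge1$ full chains, then*
$$(N/m!)^{1/m}\le\kappa\,\frac{\log_2|\mathcal F|}{m}.$$
*Let $\mathsf D(\sigma)$ be the supremum of the left side over all $m$ and all families with $|\mathcal F|\le2^{\sigma m}$. Then $\mathsf D(\sigma)/\sigma\to\kappa$ as $\sigma\to0$.*

**Takeaway 2.** In the range of Theorem 2, block shuffles need $W^{\kappa+o(1)}$ replays per call to match an optimal template that uses $W$.

### 5.3 RQ3: Can replay beat fresh rollouts in every direction?

If $m$ divides $q$, the budget buys $q/m$ fresh rollouts. Averaging them with $\tau$ is safe and multiplies the covariance by $m/(m+q)$.

**Proposition 2 (Worst direction).** *If a safe estimator with $q$ replays satisfies $\operatorname{Cov}(G)\preceq\rho\operatorname{Cov}(\psi(\tau))$ in $\mathcal E_0$ at the uniform policy, then*
$$\rho\ge\frac m{m+q}-\frac3{m^2}.$$

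**Takeaway 3.** Verification can reduce total variance exponentially, yet some direction always gains little more than it would from fresh rollouts. Appendix A.6 proves both results of this section.

## 6 Conclusion

For independent writes and a uniform tabular policy, the best estimator with PWPO's guarantee averages over an extremal set of verified orders. We determined that set's size exactly for even budgets up to $m$. For large budgets with $m\ge L^{5/3}$, we determined its growth rate up to a logarithmic factor in the second-order term.

These results measure tool interaction only, and the optimal estimator may score exponentially many transcripts. The variance lower bounds use a fixed baseline and the exact guarantee (2) for all real rewards. They do not cover leave-one-out batches or weaker guarantees.

## A Proofs

All implicit constants are absolute. For a set $K$ of orders, write $a(K)=\sum_{u\in K}a(u)$, and likewise $p(K)$.

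### A.1 Verification and exact variance

*Complete proof of Proposition 1.* Since $\langle\mathbf1,\psi\rangle=0$, safety gives $\langle\mathbf1,G\rangle=0$ almost surely. Thus $a=G+p$ has sum one, and $G=\sum_ua(u)\psi(u)$.

Fix one of the finitely many possible executed graphs $H$. We may assume that some order lies outside $\mathcal V(H)$. For such an order, follow its path until the first edge outside $H$. Its *exit* is the pair consisting of that edge's initial vertex and the entire remaining call sequence. Partition the orders outside $\mathcal V(H)$ into *exit classes* by this pair.

Let $\mathcal A$ be the affine space of functions $f$ on orders that equal one on $\mathcal V(H)$, are constant on exit classes, and satisfy $\langle f,p\rangle=0$. The member that is constant outside $\mathcal V(H)$ is nowhere zero. The nowhere-zero members therefore form a nonempty relatively open set, which contains a finite affine basis of $\mathcal A$.

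For $f$ in this basis, define an environment $\mathcal E_f$ that agrees with $\mathcal E_0$ on the edges of $H$. Any other call enters a new state recording the departure vertex and the call, and later calls are appended to this record. The terminal state is then $[m]$ for an order in $\mathcal V(H)$, and its exit for any other order. We can therefore choose rewards with $A(u)=1/f(u)$.

In $\mathcal E_f$,
$$\langle f,A(\tau)\psi(\tau)\rangle=A(\tau)f(\tau)=1,$$
so safety forces $\langle f,G\rangle=1$ almost surely. Any rollout and random seed that execute $H$ in $\mathcal E_0$ produce the same observations and output in $\mathcal E_f$. Hence, almost surely on the event that $H$ is executed in $\mathcal E_0$, we have $\langle f,a\rangle=1$ for every basis member, and so for every $f\in\mathcal A$.

Taking $f=\mathbf1-\mathbf1_K/p(K)$ gives
$$a(K)=0\quad\text{for every exit class }K.\tag{A.1}$$
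Thus $a(\mathcal V(H))=1$. □

*Complete proof of Theorem 1.* In $\mathcal E_0$ we have $\mathbb Ea=p$, so $\operatorname{tr}\operatorname{Cov}(G)=\mathbb E\|a\|_2^2-\|p\|_2^2$. Proposition 1 and Cauchy–Schwarz give $\|a\|_2^2\ge1/N(m,q)$.

For a template $H$, we have $\Pr(g\mid\tau)=\mathbf1\{\tau\in\mathcal V(gH)\}/|\mathcal V(H)|$. Given $g$, the rollout therefore has law $p$ conditioned on $\mathcal V(gH)$. If $g$ is consistent, $A$ is constant on that set. So $G_H$ is the conditional expectation of $A(\tau)\psi(\tau)$ given a label that equals $g$ when $g$ is consistent and $(g,\tau)$ otherwise. The laws of total expectation and covariance give (2).

In $\mathcal E_0$ every $g$ is consistent. For uniform $p$, this gives $\|G_H\|_2^2=1/|\mathcal V(H)|-1/m!$. □

### A.2 An exact entropy identity

Let $X$ be uniform on a set $\Omega\subseteq[0,m]^m$ of positive volume, and put $S(t)=\{i:X_i\le t\}$. Let $F_i$ and $f_i$ be the conditional distribution function and density of $X_i$ given $X_{<i}$. Define
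$$\phi_i(t)=\begin{cases}-\ln F_i(t),&X_i\le t,\\-\ln(1-F_i(t)),&X_i>t,\end{cases}\qquad\Phi(t)=\sum_i\phi_i(t).\tag{A.2}$$
Then $\mathbb E[\phi_i(t)\mid X_{<i}]=h(F_i(t))$. For a parameter $\ell>0$, set
$$\lambda_i=\frac{h(F_i)}\ell,\qquad r_i=f_i\ln\frac{f_i}{\lambda_i}-f_i+\lambda_i,$$
$$\delta=\ell-\frac1m\int_0^m\mathbb E\Phi(t)\,dt,\qquad D=\frac1m\sum_i\mathbb E\int r_i\,dt.$$
Here $f_i=0$ almost everywhere on $\{\lambda_i=0\}$, and we take $r_i=0$ there.

The inequality $\ln x\le x-1$ gives $r_i\ge(\sqrt{f_i}-\sqrt{\lambda_i})^2$. Hence $D\ge0$ and
$$|f_i-\lambda_i|\le2\sqrt{f_ir_i}+r_i.\tag{A.3}$$

**Lemma 1 (Surprisal and volume).** *For every $t$ and $S\subseteq[m]$, we have $\mathbb E[e^{\Phi(t)}\mathbf1\{S(t)=S\}]\le1$. Moreover,*
$$\frac1m\ln\operatorname{vol}\Omega=1+\ln(c\ell)-\frac\delta\ell-D.\tag{A.4}$$

*Proof.* The first random variable is a product over $i$ of an indicator divided by its conditional probability given $X_{<i}$, with $0/0=0$. Each factor has conditional mean at most one, which proves the first claim.

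The chain rule for differential entropy gives $\sum_i\mathbb E\int f_i\ln f_i=-\ln\operatorname{vol}\Omega$. Substituting $u=F_i(t)$ gives $\int f_i\ln\lambda_i=-1-\ln(c\ell)$. Finally, $m^{-1}\sum_i\mathbb E\int\lambda_i=1-\delta/\ell$. Inserting these three identities into the definition of $D$ proves (A.4). □

### A.3 The upper bound

Let $\mathcal F$ have $N\ge1$ full chains and at most $2me^L$ sets. This covers both versions of Theorem 2. Since $h\le\ln2$, we have $c\ge1/(e\ln2)>1/2$. If $m\le L/2$, then (4) follows from $N^{1/m}\le m$. Assume that $m>L/2$ and that $L$ is large.

Partition $[0,m]$ into intervals with integer endpoints and lengths $b_j\in[L/4,L]$. Let $\Omega$ consist of the points that have exactly $b_j$ coordinates in interval $j$ and whose coordinate order defines a chain in $\mathcal F$. By Stirling's bound,
$$\ln\operatorname{vol}\Omega=\ln N+\sum_j\ln\frac{b_j^{b_j}}{b_j!}\ge\ln N+m-O\Big(\frac{m\ln L}L\Big).$$
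Every admissible sorted configuration has exactly $N$ labellings. So the unlabelled coordinates of $X$ are distributed as independent uniform points, $b_j$ of them in interval $j$.

For $t$ in interval $j$, the size of $S(t)$ lies between that interval's endpoints. Each $S\in\mathcal F$ can therefore occur only on a set of times of length at most $2L$. Lemma 1 gives
$$\frac1m\int_0^m\mathbb Ee^{\Phi(t)}dt\le4Le^L.$$
Choose $\ell=L+\ln(4L)$. Jensen's inequality gives $\delta\ge0$, and $|x|\le-x+2e^x$ gives
$$\frac1m\int_0^m\mathbb E|\Phi(t)-\ell|\,dt\le\delta+2.\tag{A.5}$$
By (A.4),
$$\frac1m\ln N\le\ln(cL)-\frac\delta\ell-D+O\Big(\frac{\ln L}L\Big).\tag{A.6}$$

**Lemma 2 (Cost of confinement).** *There is an absolute $c_3>0$ such that, for large $L$, if $D\le L^{-2/3}$ then $\delta\ge c_3L^{1/3}$.*

*Proof.* Let $T=\varepsilon L^{2/3}$, where $\varepsilon\in(0,1)$ is an absolute constant chosen at the end. Implicit constants do not depend on $\varepsilon$. Write $\Delta g(t)=g(t+T)-2g(t)+g(t-T)$.

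Draw $t$ uniformly from $[T,m-T]$, independently of $X$. Its density is at most $2/m$, so (A.5) gives
$$\mathbb E|\Delta\Phi(t)|\le8(\delta+2).\tag{A.7}$$
Given $t$, the variables
$$Y_i=\Delta\phi_i(t)-\Delta(h\circ F_i)(t)$$
are martingale differences in $i$. We bound $\mathbb E|\sum_iY_i|$ from both sides.

**The predictable part is small.** Let $k$ be $h'(u)=\ln((1-u)/u)$ clipped to $[-\ln L,\ln L]$. The function $h\circ F_i$ is absolutely continuous, with derivative $v_i+z_i$, where
$$v_i=\frac{(kh)(F_i)}{\ell},\qquad z_i=k(F_i)(f_i-\lambda_i)+(h'-k)(F_i)f_i.$$
We have $|(kh)'|\le|h''|h+(h')^2$, and the right side is integrable on $(0,1)$. Since $F_i$ is monotone, $v_i$ has total variation $\operatorname{TV}(v_i)=O(1/L)$.

Next, $\int_0^1|h'-k|\le2/L$ and $\int h'(F_i)^2f_i=\int_0^1(h')^2<\infty$. Inequality (A.3) and Cauchy–Schwarz give
$$\frac1m\sum_i\mathbb E\|z_i\|_1=O\big(\sqrt D+D\ln L+1/L\big)=O(L^{-1/3}).$$
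The identity $\Delta g(s)=\int_{s-T}^s(g'(x+T)-g'(x))\,dx$ implies
$$\int_{\mathbb R}|\Delta(h\circ F_i)|\le T^2\operatorname{TV}(v_i)+2T\|z_i\|_1.$$
Both $T^2/L$ and $TL^{-1/3}$ are at most $\varepsilon L^{1/3}$. Summing over $i$, and using (A.7) and the density bound on $t$, we obtain
$$\mathbb E\Big|\sum_iY_i\Big|\le8(\delta+2)+O(\varepsilon L^{1/3}).\tag{A.8}$$

**The martingale is large.** Put $U_i=F_i(X_i)$, which is uniform on $(0,1)$. Call $i$ *regular* if $U_i\in[1/8,1/4]$ and $\|f_i-\lambda_i\|_1\le0.001$. By (A.3), the average of $\mathbb E\|f_i-\lambda_i\|_1$ over $i$ is at most $2\sqrt D+D=o(1)$. The expected number of regular indices is therefore at least $(1/8-o(1))m$.

Suppose $i$ is regular and $t<X_i<t+T$. Since $\lambda_i\le1/\ell$, the three values $F_i(t-T)$, $F_i(t)$, and $F_i(t+T)$ lie within $0.002$ of $U_i$ for large $L$. Replacing each by $U_i$ changes $Y_i$ by less than $0.05$. Hence
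$$Y_i\ge\ln\frac{1-U_i}{U_i}-0.05\ge\ln3-0.05>1.$$
Let $\Xi$ count these indices, so that $\sum_iY_i^2\ge\Xi$.

The expected number of coordinates outside $[2T,m-T]$ is $3T=o(m)$. Given $X$, each regular index with its coordinate inside this interval is counted with probability at least $T/m$. Thus $\mathbb E\Xi\ge T/10$.

Given $t$, the total number of coordinates in $(t,t+T)$ is a sum of independent Bernoulli variables, with mean $T$. Hence $\mathbb E\Xi^2\le T^2+T\le2T^2$ once $T\ge1$. The Paley–Zygmund inequality gives $\Pr(\Xi>T/20)\ge1/800$.

Burkholder's weak-type inequality (1973) states that any finite martingale difference sequence satisfies
$$y\Pr\Big(\sum_iY_i^2>y^2\Big)\le3\,\mathbb E\Big|\sum_iY_i\Big|\qquad(y>0).$$
Apply it given $t$ with $y^2=T/20$, and average over $t$. This yields
$$\mathbb E\Big|\sum_iY_i\Big|\ge\frac{\sqrt\varepsilon\,L^{1/3}}{2400\sqrt{20}}.$$
Fix $\varepsilon$ so small that the last term of (A.8) is at most half of this quantity. For large $L$, the lemma follows. □

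*Proof of (4).* By Lemma 2, $\delta/\ell+D$ is at least a positive constant times $L^{-2/3}$. This dominates the error term in (A.6). Exponentiating gives (4). □

### A.4 Balancing at small entropy cost

The feedback rule below adapts the walk of Alweiss et al. (2021) to vectors whose laws need not be symmetric.

**Lemma 3 (Probability of a balanced sum).** *Let $Z_1,\dots,Z_n\in\mathbb R^d$ be independent, with mean zero and $\|Z_i\|_1\le1$. Put $\Lambda=\ln(4nd)$. For $s\ge9\Lambda$,*
$$\Pr\Big(\Big\|\sum_iZ_i\Big\|_\infty\le3\sqrt{s\Lambda}\Big)\ge\tfrac14e^{-n/s}.$$

*Proof.* Let $P$ be the original law, $w_i=\sum_{j\le i}Z_j$, and $\Sigma_i=\mathbb E_PZ_iZ_i^\top\preceq I$. Let $\mathcal B_i$ be the event that $\|w_j\|_\infty\le3\sqrt{s\Lambda}$ for all $j<i$.

Define a law $\tilde P$ sequentially. On $\mathcal B_i$, give $Z_i$ the density $1-\langle w_{i-1},Z_i\rangle/s$ relative to its original law. This density has mean one and lies in $[0,2]$, because $3\sqrt{s\Lambda}\le s$. Outside $\mathcal B_i$, keep the original law.

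**The tilted sum is balanced.** Let $\|y\|_2\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, on $\mathcal B_i$ we have
$$\tilde{\mathbb E}[e^{\langle y,w_i\rangle}\mid Z_{<i}]\le\exp\big(\langle y',w_{i-1}\rangle+2\langle y,\Sigma_iy\rangle\big),\qquad y'=(I-\Sigma_i/s)y.$$
Also $\|y'\|_2^2\le\|y\|_2^2-\langle y,\Sigma_iy\rangle/s$. As $\mathcal B_i\subseteq\mathcal B_{i-1}$, induction gives
$$\tilde{\mathbb E}[e^{\langle y,w_i\rangle}\mathbf1_{\mathcal B_i}]\le e^{2s\|y\|_2^2}.$$
Take $y$ to be $\pm\sqrt{\Lambda/s}$ times a coordinate vector. Markov's inequality and a union bound over the first violation give $\tilde P(\mathcal B_{n+1})\ge1-2nde^{-\Lambda}=1/2$.

**The tilt is cheap.** Put $\chi_i=\mathbf1_{\mathcal B_i}\langle w_{i-1},\Sigma_iw_{i-1}\rangle$. On $\mathcal B_i$,
$$\tilde{\mathbb E}\big[\|w_i\|_2^2-\|w_{i-1}\|_2^2\mid Z_{<i}\big]\le1-2\chi_i/s.$$
These increments, multiplied by $\mathbf1_{\mathcal B_i}$, telescope to a nonnegative quantity. Hence $\sum_i\tilde{\mathbb E}\chi_i\le ns/2$.

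The relative entropy of step $i$ is at most its chi-square divergence, which is $\chi_i/s^2$. Thus $\mathrm{KL}(\tilde P\|P)\le n/(2s)$. By data processing,
$$\tilde P(\mathcal B_{n+1})\ln\frac1{P(\mathcal B_{n+1})}\le\frac n{2s}+\ln2.$$
So $P(\mathcal B_{n+1})\ge\frac14e^{-n/s}$, which proves the claim. □

### A.5 The matching construction

*Proof of (5).* We first build one block of $n$ calls, where $L^{5/3}\le n\le3L^{5/3}$ and $L$ is large.

**Random execution times.** Set
$$\ell=L-L^{1/3}(\ln L)^4,\qquad Q(u)=\int_{1/2}^u\frac{dv}{h(v)}.$$
The function $Q$ maps $(0,1)$ onto $\mathbb R$, and its inverse $F$ satisfies $F'=h(F)$. Draw $U_1,\dots,U_n$ independently and uniformly from $[1/L,1-1/L]$. Put
$$X_i=i+\ell Q(U_i),\qquad F_i(t)=F((t-i)/\ell).$$
Since $h(v)\ge\min(v,1-v)$, we have $|Q(U_i)|\le\ln L$. All times therefore lie in $(-B,n+B]$, where $B=\lceil L\ln L\rceil$. Let $\Gamma=\mathbb Z\cap[-B,n+B]$, so that $|\Gamma|\le L^2$.

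Define $S(t)$, $\phi_i$, and $\Phi$ as in (A.2), using these deterministic $F_i$. Then $\Phi(t)=-\ln\mu_t(S(t))$, where $\mu_t$ is the law of a set containing each $i$ independently with probability $F_i(t)$.

The function $x\mapsto h(F(x/\ell))$ is unimodal, has integral $\ell$, and is less than one. Since $\phi_i\ge0$, the truncation of $U_i$ raises its mean by a factor of at most $(1-2/L)^{-1}$. Therefore
$$\mathbb E\Phi(t)\le\frac{\sum_ih(F_i(t))}{1-2/L}\le\frac{\ell+1}{1-2/L}\le\ell+3.$$
On its support, $X_i$ has density $h(F_i)/(\ell(1-2/L))$. By the same estimate, each unit interval contains at most two times in expectation. Also,
$$\mathbb E\ln h(U_i)=-1-\ln c+O(\ln L/L).$$

**A balanced event.** Let the vector $V_i$ list:

- the value $\phi_i(-B)$ and the increments of $\phi_i$ over all dyadic intervals of $\Gamma$, measured from $-B$;
- the indicators that $X_i$ lies in each unit interval $(t,t+1]$ of the grid;
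- the value $\ln h(U_i)$.

Each $\phi_i$ has supremum and total variation $O(\ln L)$, and there are $O(\ln L)$ dyadic scales. So $\|V_i\|_1=O((\ln L)^2)$, and the dimension is $O(L^2)$.

Apply Lemma 3 to the centered and rescaled $V_i$ with $s=L^{2/3}$. We obtain an event $\mathcal G$ of probability at least $\frac14\exp(-nL^{-2/3})$ on which every coordinate of $\sum_iV_i$ is within $O(\omega)$ of its mean, where $\omega=L^{1/3}(\ln L)^{5/2}$. Each initial segment of $\Gamma$ splits into $O(\ln L)$ dyadic intervals. Hence, on $\mathcal G$:

1. $\Phi(t)\le\ell+O(\omega\ln L)$ for every $t\in\Gamma$;
2. each unit interval of the grid contains $O(\omega)$ times;
3. $\sum_i\ln h(U_i)\le-n(1+\ln c)+O(n\ln L/L)$.

The last item uses $\omega\le n/L$. Let $\mathcal F$ consist of all prefix sets of the orders that occur on $\mathcal G$ with distinct times.

**The family is small.** A probability measure gives mass at least $e^{-x}$ to at most $e^x$ points. By item 1, each grid time therefore admits at most $\exp(\ell+O(\omega\ln L))$ sets $S(t)$. By item 2, every prefix set is one of these with $O(\omega)$ elements added. Thus, for large $L$,
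$$|\mathcal F|\le|\Gamma|\,(n+1)^{O(\omega)}e^{\ell+O(\omega\ln L)}=\exp\big(\ell+O(L^{1/3}(\ln L)^{7/2})\big)\le e^L.$$
In particular, $\mathcal F$ spans at most $ne^L$ lattice edges.

**The family has many chains.** By item 3, the joint density of $X$ on $\mathcal G$ is at most $(ec\ell)^{-n}\exp(O(n\ln L/L))$. The values that $X$ takes on $\mathcal G$ therefore fill a volume of at least
$$(ec\ell)^n\exp(-O(nL^{-2/3})).$$
Within $[-B,n+B]^n$, each order occupies volume $(n+2B)^n/n!\le e^{n+2B}$. Since $B/n=O(L^{-2/3}\ln L)$, the number of chains is at least
$$(c\ell)^n\exp(-O(nL^{-2/3}\ln L))\ge\big(cL-c_2L^{1/3}(\ln L)^4\big)^n.$$

**Concatenation.** If $m\ge L^{5/3}$, split the calls into blocks with sizes in $[L^{5/3},3L^{5/3}]$ and execute the blocks consecutively. The numbers of chains multiply, and the total numbers of edges and of sets are each at most $me^L$. This proves (5) in both versions and completes Theorem 2. □

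### A.6 Chain density and the worst direction

*Proof of Corollary 1.* Let $\Omega\subseteq[0,m]^m$ contain all points whose coordinate order defines a chain in $\mathcal F$. Then $\operatorname{vol}\Omega=Nm^m/m!$. Lemma 1 gives $\mathbb Ee^{\Phi(t)}\le|\mathcal F|$, so $\delta\ge0$ for $\ell=\ln|\mathcal F|$. Identity (A.4) yields
$$(N/m!)^{1/m}\le ec\ln|\mathcal F|/m,$$
which is the first claim.

For the limit, take $m=\lfloor\sigma^{-2}\rfloor$ and $L=\sigma m\ln2-\ln m$. Then $me^L=2^{\sigma m}$. As $\sigma\to0$, we have $L\to\infty$ and eventually $m\ge L^{5/3}$. Theorem 2 and Stirling's formula give $\mathsf D(\sigma)\ge(1-o(1))\,ecL/m=(1-o(1))\kappa\sigma$. □

*Proof of Proposition 2.* There are $n_t=m\binom{m-1}{t-1}$ lattice edges from level $t-1$ to level $t$. Suppose the estimator executes $k_t$ of them, including the rollout's edge, so that $\sum_tk_t\le m+q$. For such an edge $x$, let $K_x$ be the set of orders using it.

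If $x$ is not executed, every order in $K_x$ leaves the executed graph at or before $x$. Then $K_x$ is a union of exit classes, and (A.1) gives $a(K_x)=0$. Summing over the edges of level $t$,
$$\sum_x\langle\mathbf1_{K_x},G\rangle^2=\sum_xa(K_x)^2-\frac1{n_t}\ge\frac1{k_t}-\frac1{n_t}.$$
The corresponding sum for $\psi(\tau)$ equals $1-1/n_t\le1$. Both vectors have mean zero, so $\rho\ge\mathbb E[1/k_t]-1/n_t$.

Now average over $t$. Convexity gives $m^{-1}\sum_t1/k_t\ge m/(m+q)$, and $\sum_t\binom{m-1}{t-1}^{-1}\le3$ gives $m^{-1}\sum_t1/n_t\le3/m^2$. □
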